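\documentclass[onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{result}{Analytical result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Gaussian cavity fields: a short proof of the Teacher-Mixture equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A classifier trained on heterogeneous sub-populations can serve one of them much better than another. The Teacher-Mixture model quantifies this effect through a system of fixed-point equations, originally derived with the replica method. We give a short and self-contained proof of these equations for general convex losses. The main step is a change of variables at finite dimension $d$. It shows that the law of the cavity field is at most $O(\sqrt d)$ times the standard Gaussian law, because the mean determinant of the Hessian is controlled by the Jacobian of the Onsager correction. The law of large numbers then turns the optimality conditions into the replica equations, and monotonicity gives uniqueness. No Gaussian comparison inequality, message-passing analysis or random matrix asymptotics is needed. We also identify the one way in which the equations can fail: a loss with a kink may drive the weights to zero.
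\end{abstract}

\maketitle

\section*{Introduction}

Solvable models help to explain how the geometry of a dataset becomes the bias of a trained classifier. The Teacher-Mixture (T-M) model of Sarao Mannelli, Gerace, Rostamzadeh and Saglietti~\cite{TM} consists of two Gaussian sub-populations, each labelled by its own linear rule. The main result of that work reduces high-dimensional empirical risk minimisation to a few scalar equations, from which its fairness metrics are computed. The derivation uses the non-rigorous replica method, and the authors point to a long adaptation of~\cite{TOH,MKLZ,Loureiro} as the route to a proof.

The most direct such route is Gordon's comparison inequality, in its convex min-max form~\cite{Gordon,TOH,TAH}. It was applied to two Gaussian clusters in~\cite{MKLZ} and has recently been extended to matrix variables~\cite{GMH}. One dualises the loss, restricts to compact sets, and compares optimal values with those of an auxiliary problem in both directions. One then proves uniform convergence of that problem, and passes from values to minimisers. Solvability of the limiting equations is a further task~\cite{BK}. Other routes use approximate message passing~\cite{Loureiro} or leave-one-out expansions~\cite{ElKaroui}, and equations for mixtures labelled by a single teacher appear in~\cite{Pesce}. The closest approach to ours counts critical points with the Kac--Rice formula~\cite{MBB,AMS}. Asgari, Montanari and Saeed~\cite{AMS} showed that this count is sharp for a broad class of smooth convex problems. They evaluate the Hessian determinant by random matrix theory and then analyse a large-deviation rate function.

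All these methods confirm the cavity picture~\cite{MPV}: after an Onsager correction, the pre-activations on the training set look Gaussian (see also~\cite{BS,MH}). It is natural to ask \emph{whether this can be read directly from their probability density.}

In this work we show that it can. The density contains the mean determinant of the Hessian, and the Onsager correction is a change of variables with its own Jacobian. The Cauchy--Binet formula bounds the first by the second, so that \emph{neither determinant has to be evaluated}. The resulting inequality, Lemma~\ref{lem:cavity}, is our main contribution. It lets us take the limit in the optimality conditions themselves, and the existence of a limiting solution comes out of the same step.

Several ingredients are borrowed. Adding a random linear term to obtain the density of a minimiser is familiar from differential privacy and selective inference~\cite{CMS,Tian}. The formula for the mean determinant is classical, and its pairing with the Jacobian of a normal displacement recalls the Gaussian kinematic formula~\cite{AT}. Writing the limiting problem in a Hilbert space follows~\cite{MRSY,BK}, and the boundary case caused by kinks has an analogue in~\cite{BK}.

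Sec.~\ref{sec:model} presents the model and the results. Sec.~\ref{sec:source} states four lemmas and deduces the main result from them. Notation is collected in Appendix~\ref{app:notation}, and the lemmas are proved in Appendix~\ref{app:proofs}.

\section{Modelling the learning problem}\label{sec:model}

\textbf{Formal definition.} Let $v,W_T^+,W_T^-\in\R^d$ satisfy, as $d\to\infty$,
\[
|v|^2/d\to1,\qquad |W_T^\pm|^2/d\to1,\qquad W_T^\pm\cdot v/d\to m_T^\pm,\qquad W_T^+\cdot W_T^-/d\to q_T .
\]
The Gaussian vectors of~\cite{TM} do so almost surely, and we condition on them. There are $n$ independent samples, with $n/d\to\alpha\in(0,\infty)$. Sample $\mu$ has group $c^\mu=+1$ with probability $\rho$, and $c^\mu=-1$ otherwise. Given $c^\mu=c$,
\[
x^\mu\sim\mathcal N\big(cv/\sqrt d,\ \Delta_cI\big),\qquad y^\mu=\sign\big(W_T^c\cdot x^\mu/\sqrt d+b_T^c\big),
\]
where $\Delta_\pm>0$. For a fixed $\lambda>0$, the student $(W,b)$ is any minimiser of
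\begin{equation}\label{eq:loss}
\mathcal L(W,b)=\sum_{\mu=1}^n\ell(y^\mu,t_\mu)+\frac\lambda2|W|^2,\qquad t_\mu=W\cdot x^\mu/\sqrt d+b .
\end{equation}
The functions $\ell(\pm1,\cdot):\R\to\R$ are convex. We impose no smoothness and no upper bound on their growth, and assume only that:
\begin{itemize}
\item[(L1)] $\E\,\ell(y,b)\to\infty$ as $|b|\to\infty$, where $y$ has the limiting label distribution;
\item[(L2)] $\ell(1,\cdot)$ and $\ell(-1,\cdot)$ have no common minimiser.
\end{itemize}

\begin{remark}
These conditions exclude ill-posed or trivial problems. If a loss bounded below violates (L1), both functions are monotone in the same direction, and the set of minimisers of $\mathcal L$ is empty or unbounded. If (L2) fails, then $W=0$ for every dataset. The cross-entropy, square, hinge and exponential losses satisfy both conditions.
\end{remark}

\paragraph{Scalar descriptors.}
The descriptors of the student are $\Theta=(Q,m,R_\pm,\delta q,b)$, where
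\[
Q=|W|^2/d,\qquad m=W\cdot v/d,\qquad R_\pm=W\cdot W_T^\pm/d .
\]
In~\cite{TM}, the susceptibility $\delta q$ arises as the rescaled thermal variance
\begin{equation}\label{eq:thermal}
\lim_{\beta\to\infty}\frac\beta d\,\tr\operatorname{Cov}_\beta(W)
\end{equation}
under the Gibbs measure proportional to $e^{-\beta\mathcal L}$. We use a zero-temperature definition that applies to every convex loss, and prove below that it agrees asymptotically with~\eqref{eq:thermal} in the smooth case. Fix a three-dimensional subspace containing $v$ and $W_T^\pm$, and let $W_\perp$ be the component of $W$ orthogonal to it. Let $u_\mu\in\partial\ell(y^\mu,t_\mu)$ be the subgradients in the stationarity conditions of~\eqref{eq:loss}.\footnote{They are almost surely unique when $W\ne0$. There are countably many kinks, and almost surely no non-constant affine function takes prescribed values at $d+2$ of the inputs. So at most $d+1$ of the $t_\mu$ are kinks. The corresponding vectors $(x^\mu,1)$ are linearly independent, and stationarity determines their coefficients.} We set
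\begin{equation}\label{eq:dq}
\delta q=|W_\perp|\Big/\Big(\sum_\mu\Delta_{c^\mu}u_\mu^2\Big)^{1/2}.
\end{equation}

\paragraph{The high-dimensional limit.}
Let $H$ be the Gaussian tail function, let $z\sim\mathcal N(0,1)$, and write $\mathsf M(y,\gamma,\omega)=\min_t\{\ell(y,t)+(t-\omega)^2/(2\gamma)\}$. With multipliers $\hat\Theta=(\hat Q,\hat m,\hat R_\pm,\delta\hat q)$, the entropic and energetic terms of~\cite{TM} are
\begin{align}
s(\hat\Theta)&=\frac{\hat Q+\big(\hat m+\sum_cm_T^c\hat R_c\big)^2+\sum_c\big(1-(m_T^c)^2\big)\hat R_c^2+2(q_T-m_T^+m_T^-)\hat R_+\hat R_-}{2(\lambda+\delta\hat q)},\label{eq:s}\\
e(\Theta)&=-\E_{c,z}\sum_{y=\pm1}H\bigg(-y\frac{\sqrt Q(cm_T^c+b_T^c)+\sqrt{\Delta_c}R_cz}{\sqrt{\Delta_c(Q-R_c^2)}}\bigg)\,\mathsf M\big(y,\Delta_c\delta q,\sqrt{\Delta_cQ}\,z+cm+b\big).\label{eq:e}
\end{align}
A \emph{fixed point} is a solution, in the domain $\{Q>R_\pm^2,\ \delta q>0\}$ of $e$, of
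\begin{gather}
Q=-2\partial_{\delta\hat q}s,\qquad m=\partial_{\hat m}s,\qquad R_\pm=\partial_{\hat R_\pm}s,\qquad \delta q=2\partial_{\hat Q}s,\label{eq:fps}\\
\hat Q=2\alpha\,\partial_{\delta q}e,\qquad \hat m=\alpha\,\partial_me,\qquad \hat R_\pm=\alpha\,\partial_{R_\pm}e,\qquad \delta\hat q=-2\alpha\,\partial_Qe,\label{eq:fpe}\\
\partial_be=0.\label{eq:fpb}
\end{gather}
At finite size, $\hat\Theta$ is the function of $\Theta$ given by~\eqref{eq:fpe}.

\begin{result}\label{res:main}
Almost surely, $\mathcal L$ has minimisers for all large $d$, and $(Q,m,R_\pm,b)$ converges to a deterministic limit that does not depend on the choice of minimisers. Exactly one of the following holds.
\begin{itemize}
\item[(i)] There is a unique fixed point, and $(\Theta,\hat\Theta)$ converges to it almost surely.
\item[(ii)] There is no fixed point, $Q\to0$, and $b$ converges to a point where $\ell(1,\cdot)$ or $\ell(-1,\cdot)$ is not differentiable.
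\end{itemize}
In particular, (i) holds for every differentiable loss. If $\ell$ is $C^2$ with $\ell''>0$, the thermal variance~\eqref{eq:thermal} has the same limit as $\delta q$. For any other loss in case (i), it has this limit when computed with $C^2$ losses $\ell_d\to\ell$ (pointwise) such that $\ell_d''>0$.
\end{result}

\begin{remark}
Case (i) is Analytical result 1 of~\cite{TM}, which therefore holds whenever its equations have a solution. Two amendments to the printed statement are needed. Its main text has a plus sign in the equation for $\delta\hat q$, whereas extremising the free entropy in its appendix gives the minus sign in~\eqref{eq:fpe}. Also, case (ii) does occur: Appendix~\ref{app:kink} gives an example with the hinge loss.
\end{remark}

The confusion matrix, which is the second result of~\cite{TM}, follows at once.

\begin{result}\label{res:conf}
In case (i), the probability that a new sample from group $c$ has label $y$ and prediction $\hat y$ converges almost surely to
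\[
\E_z\bigg[\mathbf 1\big\{y(\sqrt{\Delta_c}\,z+cm_T^c+b_T^c)>0\big\}\,H\bigg(-\hat y\,\frac{cm+b+\sqrt{\Delta_c}R_cz}{\sqrt{\Delta_c(Q-R_c^2)}}\bigg)\bigg],
\]
evaluated at the fixed point.
\end{result}

\section{Investigating the source of Gaussianity}\label{sec:source}

\subsection{Signal and noise.}

Choose an orthonormal basis of $\R^d$ whose first three vectors span the subspace fixed above. By polar decomposition, we may take the coordinates $\nu,T^+,T^-\in\R^3$ of $v/\sqrt d$, $W_T^+/\sqrt d$, $W_T^-/\sqrt d$ to be the columns of the square root of their Gram matrix. They then converge as $d\to\infty$. The first three coordinates of an input, with its mean rescaled, and its label are described by
\begin{equation}\label{eq:ay}
\sigma=\sqrt{\Delta_c},\qquad a=c\nu+\sigma\xi,\qquad y=\sign(T^c\cdot a+b_T^c),\qquad \xi\sim\mathcal N(0,I_3).
\end{equation}
Precisely, $x^\mu=(a^\mu,\sigma^\mu G_\mu)$, where $G_\mu$ is a row of an $n\times(d-3)$ standard Gaussian matrix $G$ that is independent of all the $(c^\mu,\xi^\mu)$. Write $W/\sqrt d=(\theta,w)$ with $\theta\in\R^3$, and put $\Lambda=\lambda d$. Then $w$ minimises $F(Gw)+\Lambda|w|^2/2$, where
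\begin{equation}\label{eq:F}
F(V)=\inf_{\theta,b}\Big\{\sum_\mu\ell\big(y^\mu,\theta\cdot a^\mu+b+\sigma^\mu V_\mu\big)+\frac\Lambda2|\theta|^2\Big\}
\end{equation}
is convex and independent of $G$. The groups, the teachers and the bias are all absorbed into $F$.

\subsection{The cavity field.}

For vectors indexed by the samples, write $\ip fg=f\cdot g/d$ and $\|f\|^2=\ip ff$.

\begin{lemma}\label{lem:cavity}
Let $F:\R^n\to\R$ be any convex function, let $w$ minimise $F(Gw)+\Lambda|w|^2/2$, and put $r=|w|$. Let $f:\R^n\to[0,\infty)$ be continuous. One can choose $U\in\partial F(Gw)$ with $\Lambda w+G^\top U=0$, and $\zeta,h\in\R^n$, such that, with $\tau=\|U\|$,
\begin{equation}\label{eq:cavity}
Gw=r(h-\zeta),\qquad U=\tau\zeta,\qquad\|\zeta\|\le1,\qquad\lambda r+\ip Uh=\tau,
\end{equation}
and
\begin{equation}\label{eq:dom}
\E f(h)\le C_d\,\E f(\mathbf z),\qquad \mathbf z\sim\mathcal N(0,I_n).
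\end{equation}
The constant $C_d$ depends only on $d$, and $C_d=O(\sqrt d)$.
\end{lemma}

When $F$ is differentiable and $w\ne0$ there is nothing to choose:
\[
h=\frac{Gw}{|w|}+\frac{\nabla F(Gw)}{\|\nabla F(Gw)\|}.
\]
The first term would be Gaussian if $w$ were independent of $G$. The second is the Onsager correction, which compensates for the dependence.

\begin{remark}
The factor $C_d$ is harmless. Under the Gaussian law, an empirical average has centred fourth moment $O(d^{-2})$, which remains summable after multiplication by $\sqrt d$. So $h$ inherits the strong law of large numbers.
\end{remark}

\subsection{One system at every size.}

Let $(\theta,w,b)$ be any minimiser of $\mathcal L$. Then $(\theta,b)$ attains the infimum~\eqref{eq:F} at $V=Gw$. Hence $(0,0,U)$ is a subgradient, in $(\theta,b,V)$, of the expression in braces. By the chain rule $U=\sigma u$, and together with~\eqref{eq:cavity} we obtain
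\begin{subequations}\label{eq:S}
\begin{gather}
u\in\partial\ell(y,t),\qquad t=\theta\cdot a+b+\sigma r(h-\zeta),\label{eq:Sa}\\
\sigma u=\tau\zeta,\qquad\|\zeta\|\le1,\qquad\|\zeta\|=1\ \text{ if }r>0,\label{eq:Sb}\\
\lambda\theta+\ip ua=0,\qquad\ip u1=0,\qquad\lambda r+\ip{\sigma u}h=\tau.\label{eq:Sc}
\end{gather}
\end{subequations}
These relations are exact at finite $d$. The descriptors are
\begin{equation}\label{eq:dict}
Q=|\theta|^2+r^2,\qquad m=\nu\cdot\theta,\qquad R_c=T^c\cdot\theta,\qquad\delta q=r/\tau.
\end{equation}

The \emph{limit system} is~\eqref{eq:S} with random variables in place of sample vectors. Here $c$, $\xi$ and $h\sim\mathcal N(0,1)$ are independent, $(\sigma,a,y)$ is given by~\eqref{eq:ay} with the limiting $\nu$ and $T^\pm$, and $\ip fg=\alpha\E[fg]$. The unknowns are $\theta\in\R^3$, $b\in\R$, $r,\tau\ge0$, and square-integrable functions $u,\zeta$ of $(c,\xi,h)$.

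\begin{lemma}\label{lem:limit}
Almost surely, the following holds. For large $d$, $F$ is finite and $\mathcal L$ has minimisers. For any choice of them the sequence $(\theta,b,r,\tau)$ is bounded, and each of its limit points extends to a solution of the limit system.
\end{lemma}

\begin{lemma}\label{lem:unique}
All solutions of the limit system have $\tau>0$ and the same $(\theta,b,r)$. If $r>0$, they also have the same $\tau$. If $r=0$, then $\theta=0$ and $b$ is a kink of $\ell(1,\cdot)$ or $\ell(-1,\cdot)$.
\end{lemma}

\begin{lemma}\label{lem:dict}
Through~\eqref{eq:dict} and~\eqref{eq:fpe}, each solution of the limit system with $r>0$ gives a fixed point, and every fixed point arises in this way.
\end{lemma}

By Lemmas~\ref{lem:limit} and~\ref{lem:unique}, the limit system has a solution and $(\theta,b,r)$ converges almost surely to a deterministic value. If the limiting $r$ is positive, then $\tau$ converges too, and Lemma~\ref{lem:dict} gives case (i). The multipliers converge because $e$ is $C^1$. If the limiting $r$ is zero, Lemmas~\ref{lem:unique} and~\ref{lem:dict} give case (ii). This proves Analytical result~\ref{res:main}, apart from the statements on the thermal variance, which are proved in Appendix~\ref{app:thermal}.

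\section{Discussion}

The T-M equations are the optimality conditions of the learning problem, written in terms of the cavity field. The only high-dimensional step is to show that this field is nearly Gaussian, and this follows from an inequality between two determinants that holds at every size and for every convex $F$. Since optimal values are never compared, the proof involves no minimax exchange, no truncation of the domain and no uniform convergence of objectives. The same inequality also identifies $\delta q$ with the thermal variance.

The method has limits. It uses the rotational invariance of the ridge penalty, whereas Gordon's inequality handles more general regularisers. For losses that are not $C^2$ with $\ell''>0$, we identify $\delta q$ through~\eqref{eq:dq} and through smoothing, and do not study the unsmoothed Gibbs measure. The coupled networks of~\cite{TM}, which lie outside its main result, would need a version of Lemma~\ref{lem:cavity} for several weight vectors.

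\appendix

\section{Symbols and notation}\label{app:notation}

\begin{tabular}{p{1.1in}p{4.9in}}
$|\cdot|$, $\|\cdot\|$ & Euclidean norm; norm associated with $\ip\cdot\cdot$\\
$\theta$, $w$, $r$ & Signal part of $W/\sqrt d$; noise part; $r=|w|$\\
$t$, $u$ & Pre-activations; subgradients of the loss at $t$\\
$h$, $\zeta$, $\tau$ & Cavity field; Onsager correction; scale factor in $\sigma u=\tau\zeta$\\
$\phi$, $\phi_\epsilon$ & Densities of $\mathcal N(0,I)$ and $\mathcal N(0,\epsilon^2I)$, in the dimension of their argument\\
$\ell'$ & Right derivative of $\ell$ in its second argument\\
$\mathsf u(y,\gamma,\omega)$ & The unique solution $u$ of $u\in\partial\ell(y,\omega-\gamma u)$, for $\gamma>0$
\end{tabular}

\medskip
We use the textbook properties of the Moreau envelope~\cite{RW}. The function $\mathsf u$ is continuous in $(\gamma,\omega)$, and is non-decreasing and $1/\gamma$-Lipschitz in $\omega$. Moreover $\partial_\omega\mathsf M=\mathsf u$ and $\partial_\gamma\mathsf M=-\mathsf u^2/2$. When $r,\tau>0$ and $\sigma u=\tau\zeta$, condition~\eqref{eq:Sa} is equivalent to
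\begin{equation}\label{eq:prox}
u=\mathsf u(y,\sigma^2r/\tau,\omega),\qquad\omega=\theta\cdot a+b+\sigma rh.
\end{equation}
We also use the following identity twice. In any inner product space, if $r\|\zeta\|^2=r$ and $r'\|\zeta'\|^2=r'$, then
\begin{equation}\label{eq:polar}
\ip{\tau\zeta-\tau'\zeta'}{r\zeta-r'\zeta'}=(r-r')(\tau-\tau')+(r\tau'+r'\tau)\big(1-\ip\zeta{\zeta'}\big).
\end{equation}

\section{Cavity-field analysis}\label{app:proofs}

\subsection{Change of variables: proof of Lemma~\ref{lem:cavity}}

First let $F$ be $C^2$, and add the term $-\epsilon g\cdot w$ to the objective, where $\epsilon>0$ and $g$ is an independent standard Gaussian vector. Let $w$ be the new minimiser, $r=|w|$ and $Y=Gw/r$. The following are functions of $(r,Y)\in(0,\infty)\times\R^n$:
\begin{gather*}
U=\nabla F(rY),\qquad\tau=\sqrt{(|U|^2+\epsilon^2)/d},\qquad\zeta=U/\tau,\qquad\delta=r/\tau,\qquad h=Y+\zeta,\\
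D=\nabla^2F(rY),\qquad\kappa=\Lambda+Y^\top DY,\qquad\tilde D=D-DYY^\top D/\kappa,\qquad\Sigma=I-\zeta\zeta^\top/d,\\
\psi=\Lambda r+U\cdot Y,\qquad\eta=\psi-\epsilon^2/\tau=\big(\lambda r+\ip Uh-\tau\big)d .
\end{gather*}
Both $\tilde D$ and $\Sigma$ are positive semidefinite, by Cauchy--Schwarz. We compute the density of $(r,Y)$ and then change variables to $(\eta,h)$.

\paragraph{Density of the minimiser.}
The minimiser solves $\Psi(w)=\epsilon g$, where $\Psi(w)=\Lambda w+G^\top\nabla F(Gw)$. As the gradient of a strongly convex $C^2$ function, $\Psi$ is a diffeomorphism. So, given $G$, the vector $w$ has density $\phi_\epsilon(\Psi(w))\det\Psi'(w)$.

Pass to polar coordinates and average over $G$. By rotational invariance we may take $w$ along the first axis. Then $G=(Y,Z)$, where $Z$ is an $n\times k$ standard Gaussian matrix and $k=d-4$. We have $\Psi(w)=(\psi,Z^\top U)$, and the Schur complement formula gives $\det\Psi'(w)=\kappa\det(\Lambda+Z^\top\tilde DZ)$. Hence $(r,Y)$ has density
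\begin{equation}\label{eq:density}
p(r,Y)=|\mathbb S^k|\,r^k\,\phi(Y)\,\phi_\epsilon(\psi)\,\kappa\;\E_Z\big[\phi_\epsilon(Z^\top U)\det(\Lambda+Z^\top\tilde DZ)\big],
\end{equation}
where $|\mathbb S^k|$ is the area of the unit sphere in $\R^{k+1}$. For a column $x$ of $Z$, the product $\phi(x)\phi_\epsilon(x\cdot U)$ equals $(2\pi\tau^2d)^{-1/2}$ times the density of $\mathcal N(0,\Sigma)$. The expectation in~\eqref{eq:density} is therefore
\[
(2\pi\tau^2d)^{-k/2}\,\E\det(\Lambda+Z^\top AZ),\qquad A=\Sigma^{1/2}\tilde D\,\Sigma^{1/2}.
\]

\paragraph{Mean determinant.}
To compute this mean we may take $A$ diagonal. Let $E_j\ge0$ be the $j$th elementary symmetric polynomial of its eigenvalues. Expand the determinant in principal minors and apply Cauchy--Binet. A $j\times j$ minor of $Z$ has mean square $j!$, so
\begin{equation}\label{eq:CB}
\E\det(\Lambda+Z^\top AZ)=\sum_{j=0}^k\Lambda^{k-j}\binom kj j!\,E_j
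=\frac{k!}{\delta^k}\sum_{j=0}^k\frac{(\Lambda\delta)^{k-j}}{(k-j)!}\,\delta^jE_j
\le\frac{k!}{\delta^k}\,e^{\Lambda\delta}\det(I+\delta A).
\end{equation}
Since $r=\tau\delta$, the powers of $r$, $\tau$ and $\delta$ cancel in~\eqref{eq:density}. Expanding the squares also gives
\[
|h|^2+\eta^2/\epsilon^2=|Y|^2+\psi^2/\epsilon^2+d-2\Lambda\delta,
\]
that is, $\phi(Y)\phi_\epsilon(\psi)e^{\Lambda\delta}=e^{d/2}\phi(h)\phi_\epsilon(\eta)$. We conclude that
\begin{equation}\label{eq:bound}
p(r,Y)\le C_d\,\phi(h)\,\phi_\epsilon(\eta)\,J,\qquad J=\kappa\det(I+\delta\Sigma\tilde D)>0,
\end{equation}
where, by Stirling's formula,
\[
C_d=|\mathbb S^k|\,k!\,(2\pi d)^{-k/2}e^{d/2}=2\,(2/d)^{k/2}\,\Gamma(k/2+1)\,e^{d/2}\sim2\sqrt{\pi d}.
\]

\paragraph{Onsager correction.}
We claim that the map $(r,Y)\mapsto(\eta,h)$ has Jacobian $J$ and is injective. Denoting first-order variations by dots,
\[
\dot U=D(Y\dot r+r\dot Y),\qquad\dot h=\dot Y+\Sigma\dot U/\tau,\qquad\dot\eta-U\cdot\dot h=\Lambda\dot r+Y\cdot\dot U.
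\]
Subtracting $U\cdot\dot h$ from $\dot\eta$ is a row operation, so the Jacobian is
\[
\det\begin{pmatrix}\kappa&rY^\top D\\ \Sigma DY/\tau&I+\delta\Sigma D\end{pmatrix}=\kappa\det(I+\delta\Sigma\tilde D)=J.
\]
Now suppose that $(r,Y)$ and $(r',Y')$ have the same image. Equality of $\eta$ gives $\ip{U-U'}h=\tau-\tau'-\lambda(r-r')$. The extended vector $\bar\zeta=(\zeta,\epsilon/\tau)$ has $\|\bar\zeta\|=1$, and $\tau\bar\zeta-\tau'\bar\zeta'=(U-U',0)$. Using the monotonicity of $\nabla F$, then $Y=h-\zeta$ and~\eqref{eq:polar},
\[
0\le\ip{U-U'}{rY-r'Y'}=-\lambda(r-r')^2-(r\tau'+r'\tau)\big(1-\ip{\bar\zeta}{\bar\zeta'}\big).
\]
Thus $r=r'$ and $\zeta=\zeta'$, so $Y=Y'$. This proves the claim. Multiplying~\eqref{eq:bound} by $f(h)$ and integrating now gives~\eqref{eq:dom} for the perturbed problem.

\paragraph{Removing the perturbation.}
For general $F$, apply the above to mollifications $F_j\to F$, with $\epsilon_j\to0$. Fix $(G,g)$. The $F_j$ converge locally uniformly, so $w_j\to w$ by strong convexity. The $U_j$ are bounded, and their limit points lie in $\partial F(Gw)$ and satisfy $\Lambda w+G^\top U=0$. The $h_j$ are bounded because $|Y_j|\le|G|_{\rm op}$ and $\|\zeta_j\|\le1$. Finally, $\psi_j=\epsilon_j\,g\cdot w_j/r_j$, so $|\eta_j|\le\epsilon_j(|g|+\sqrt d)\to0$.

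Choose a subsequence along which $(U_j,\zeta_j,h_j)$ converges and $f(h_j)$ tends to its lower limit. The limit satisfies~\eqref{eq:cavity}, and Fatou's lemma gives~\eqref{eq:dom}. The choice may depend on $g$, but $f(h)=\liminf_jf(h_j)$ is measurable, which is all that we use.\done

\subsection{High-dimensional limit: proof of Lemma~\ref{lem:limit}}\label{app:limit}

\paragraph{Coercivity.}
By (L1), there are points $b_\pm$ with $\pm\E\,\ell'(y,b_\pm)>0$. The label frequencies converge almost surely, so $\pm\ip{\ell'(y,b_\pm)}1\ge c_0>0$ for all large $d$. On this event, bounding $\ell$ below by its tangents at $b_\pm$ gives
\begin{equation}\label{eq:coercive}
\ip{\ell(y,t)}1\ge c_0|b|-C\big(1+\|t-b\|\big)\qquad(t\in\R^n,\ b\in\R),
\end{equation}
with $C$ independent of $d$. Hence $F$ is finite and $\mathcal L$ has minimisers. The event does not involve $G$, and off it we redefine $F=0$.

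\paragraph{Law of large numbers.}
Let $\varphi_0(c,\xi,h)=|\xi|^2+h^2$. Let $\varphi_1,\varphi_2,\dots$ be continuous functions, bounded by $1$, that determine weak convergence. Conditionally on the $(c^\mu,\xi^\mu)$, apply Lemma~\ref{lem:cavity} with
\[
f(h)=\sum_{j\ge0}2^{-j}\Big(\frac1n\sum_\mu\varphi_j(c^\mu,\xi^\mu,h_\mu)-\E\varphi_j\Big)^4,
\]
where $\E\varphi_j$ refers to the law of $(c,\xi,h)$ in the limit system. By independence $\E f(\mathbf z)=O(d^{-2})$, so $\E f(h)=O(d^{-3/2})$ is summable. Almost surely, therefore, the empirical law of $(c^\mu,\xi^\mu,h_\mu)$ converges weakly to that law, and its second moment converges too.

Fix such an outcome. The rest of the argument is deterministic, and we mark finite-size quantities with a subscript $d$. By Skorokhod's representation, the empirical laws are the laws of variables $(c_d,\xi_d,h_d)$ on one probability space that converge almost surely to $(c,\xi,h)$. Since second moments converge, they also converge in $L^2$. The $\xi^\mu$ are distinct, so $t_d,u_d,\zeta_d$ can be viewed as functions of $\xi_d$. Then~\eqref{eq:S} holds on this space, with $n/d$ in place of $\alpha$. Also $a_d\to a$ in $L^2$, and $y_d\to y$ almost surely because $T^c\cdot a+b_T^c\neq0$ almost surely.

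\paragraph{Boundedness.}
By~\eqref{eq:Sa}, $\|t_d-b_d\|\le C(|\theta_d|+r_d)$. Insert this in~\eqref{eq:coercive} and use $\mathcal L(W,b)\le\mathcal L(0,0)=O(d)$. This bounds $\theta_d$, $b_d$ and $r_d$.

Hence $t_d$ is bounded in $L^2$, and $u_d$ is bounded in probability because $\partial\ell$ is locally bounded. Suppose that $\tau_d\to\infty$ along a subsequence. Then $\zeta_d=\sigma_du_d/\tau_d$ tends to $0$ in probability. Being bounded in $L^2$, it tends to $0$ weakly, so $\ip{\zeta_d}{h_d}\to0$. This contradicts the last equation of~\eqref{eq:Sc}, which reads
\begin{equation}\label{eq:tau}
\tau\big(1-\ip\zeta h\big)=\lambda r.
\end{equation}

\paragraph{Limit points.}
Take a subsequence along which $(\theta_d,b_d,r_d,\tau_d)\to(\theta,b,r,\tau)$, and refine it so that $\zeta_d\to\zeta$ weakly in $L^2$. Then $\|\zeta\|\le1$, the variables $u_d$ converge weakly to $u=\tau\zeta/\sigma$, and~\eqref{eq:Sc} passes to the limit.

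If $r>0$, then $\tau>0$ by~\eqref{eq:tau}. The continuity and linear growth of $\mathsf u$ show that~\eqref{eq:prox} passes to the limit strongly in $L^2$. This gives~\eqref{eq:Sa} and $\|\zeta\|=1$.

If $r=0$, then $t_d\to t=\theta\cdot a+b$ strongly. For each fixed $x$, the non-negative variables $(u_d-\ell'(y_d,x))(t_d-x)$ thus converge weakly in $L^1$. So $(u-\ell'(y,x))(t-x)\ge0$ almost surely for all $x$ in a countable dense set, which means that $u\in\partial\ell(y,t)$. Replacing $u$ and $\zeta$ by their conditional expectations given $(c,\xi,h)$ preserves~\eqref{eq:S} and makes them functions of these variables.\done

\subsection{Uniqueness: proof of Lemma~\ref{lem:unique}}

If $\tau=0$, then $u=0$, and~\eqref{eq:Sc} gives $\theta=0$ and $r=0$. Both labels have positive probability, so $b$ minimises both losses, contrary to (L2). Thus $\tau>0$.

If $r=0$, then $\ip{\sigma u}h=\tau>0$, so
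\begin{equation}\label{eq:notfn}
u\text{ is not a function of }(c,\xi)\text{ alone.}
\end{equation}
Hence $t=\theta\cdot a+b$ is a kink of $\ell(y,\cdot)$ with positive probability. There are countably many kinks and $a$ has a density, so $\theta=0$ and $b$ is a kink.

Now take two solutions. The monotonicity of $\partial\ell$, together with~\eqref{eq:Sc} and~\eqref{eq:polar}, gives
\[
0\le\ip{u-u'}{t-t'}=-\lambda|\theta-\theta'|^2-\lambda(r-r')^2-(r\tau'+r'\tau)\big(1-\ip\zeta{\zeta'}\big).
\]
So $\theta=\theta'$ and $r=r'$. If $r>0$, then also $\zeta=\zeta'$, and $\tau=\tau'$ by~\eqref{eq:tau}. In either case $t'-t=b'-b$.

Suppose that $b'>b$. Then $u'\ge u$, and both have mean zero, so $u'=u$. If $r=0$, this common subgradient at $t$ and $t'>t$ must equal $\ell'(y,t)$, contradicting~\eqref{eq:notfn}. If $r>0$, the variable $\omega$ in~\eqref{eq:prox} has a positive density given $(c,y)$. The continuous monotone function $\mathsf u(y,\sigma^2r/\tau,\cdot)$ then has period $b'-b$, and so is constant. Both losses are therefore affine, contrary to (L1). By symmetry $b=b'$.\done

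\subsection{Fixed-point equations: proof of Lemma~\ref{lem:dict}}

\paragraph{Entropic term.}
Put $B=\hat m\nu+\sum_c\hat R_cT^c$. The numerator in~\eqref{eq:s} is $\hat Q+|B|^2$, so~\eqref{eq:fps} reads
\begin{equation}\label{eq:ent}
\delta q=\frac1{\lambda+\delta\hat q},\qquad m=\delta q\,\nu\cdot B,\qquad R_c=\delta q\,T^c\cdot B,\qquad Q=(\delta q)^2\big(\hat Q+|B|^2\big).
\end{equation}

\paragraph{Energetic term.}
Let $S,S'$ be standard Gaussians, independent of each other and of $c$, and set
\[
y=\sign(cm_T^c+b_T^c+\sigma S),\qquad\omega=cm+b+\sigma\Big(R_cS+\sqrt{Q-R_c^2}\,S'\Big).
\]
The factor $H$ in~\eqref{eq:e} is the conditional probability of $y$ given $(c,\omega)$. Hence $e=-\E\,\mathsf M(y,\sigma^2\delta q,\omega)$. Since $\mathsf u$ grows at most linearly, $e$ is $C^1$ and we may differentiate under the expectation. Write $u=\mathsf u(y,\sigma^2\delta q,\omega)$, let $u_\omega$ be its derivative in $\omega$, and let $\mathbf 1_c$ be the indicator of group $c$. After Gaussian integration by parts in $S'$, equations~\eqref{eq:fpe} become
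\begin{equation}\label{eq:hats}
\hat Q=\|\sigma u\|^2,\qquad\hat m=-\ip uc,\qquad\hat R_c=\ip{\mathbf 1_c}{R_c\sigma^2u_\omega-\sigma uS},\qquad\delta\hat q=\ip{\sigma^2}{u_\omega},
\end{equation}
and~\eqref{eq:fpb} becomes $\ip u1=0$. Here $\hat Q>0$, since $u=0$ would make both losses constant.

Suppose that $(Q,m,R_\pm)$ is given by~\eqref{eq:dict} for some $\theta$ and $r>0$. We may then take $S=T^c\cdot\xi$ and $\omega=\theta\cdot a+b+\sigma rh$. Integrate by parts in $h$ and in the component of $\xi$ orthogonal to $T^c$, neither of which affects $y$. With~\eqref{eq:hats}, this gives
\[
\ip{\sigma u}h=\delta\hat q\,r,\qquad
\ip ua=-\hat m\nu+\sum_c\Big[\ip{\mathbf 1_c}{\sigma uS}\,T^c+\ip{\mathbf 1_c}{\sigma^2u_\omega}(\theta-R_cT^c)\Big]=\delta\hat q\,\theta-B.
\]
So the first and last equations of~\eqref{eq:Sc} are equivalent to
\begin{equation}\label{eq:match}
(\lambda+\delta\hat q)\,\theta=B,\qquad(\lambda+\delta\hat q)\,r=\tau.
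\end{equation}

\paragraph{Matching the two systems.}
Given a solution with $r>0$, define $\Theta$ by~\eqref{eq:dict} and $\hat\Theta$ by~\eqref{eq:hats}. Then $Q>R_\pm^2$ and $\delta q>0$. By~\eqref{eq:prox} the two meanings of $u$ agree, so~\eqref{eq:fpb} holds and $\hat Q=\tau^2$. Now~\eqref{eq:match} yields~\eqref{eq:ent}.

Conversely, given a fixed point, put $\theta=\delta q\,B$, $\tau=\hat Q^{1/2}$ and $r=\delta q\,\tau>0$. Then~\eqref{eq:ent} yields~\eqref{eq:dict} and~\eqref{eq:match}. With $u$ as in~\eqref{eq:prox} and $\zeta=\sigma u/\tau$, all of~\eqref{eq:S} holds.\done

\subsection{Thermal variance}\label{app:thermal}

Let $\ell$ be $C^2$ with $\ell''>0$. Then $F$ is $C^2$ by the implicit function theorem, and no mollification is needed. Let $M$ be the compression of $(\Lambda+G^\top DG)^{-1}$ to the orthogonal complement of $w$.

By Laplace's method,~\eqref{eq:thermal} is the trace of the $(\theta,w)$ block of the inverse Hessian of $\mathcal L$ in the variables $(\theta,w,b)$. This block has eigenvalues in $[0,1/\Lambda]$. Its $w$ block is $(\Lambda+G^\top DG)^{-1}$, since partial minimisation replaces a Hessian by its Schur complement. So~\eqref{eq:thermal} differs from $\tr M$ by at most $4/\Lambda$.

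In the coordinates of~\eqref{eq:density}, $M=(\Lambda+Z^\top\tilde DZ)^{-1}$. Inserting the weight $\det(I+xM)$, with $x>-\Lambda$, replaces $\Lambda$ by $\Lambda+x$ in~\eqref{eq:CB} and multiplies that bound by $e^{x\delta}$. The same change of variables, followed by Fatou's lemma as $\epsilon\to0$, therefore gives
\[
\E\big[\mathbf 1\{w\ne0\}\det(I+xM)\,e^{-x\,\delta q}\big]\le C_d.
\]
Take $x=\pm\sqrt d$. For large $d$ we have $\log\det(I+xM)\ge x\tr M-x^2\tr M^2\ge x\tr M-\lambda^{-2}$. By Markov's inequality, for every $\varepsilon>0$,
\[
\mathbb P\big(w\ne0,\ |\tr M-\delta q|>\varepsilon\big)\le2C_d\,e^{\lambda^{-2}-\varepsilon\sqrt d}.
\]
In case (i), $w\ne0$ eventually, so $\tr M-\delta q\to0$ almost surely by Borel--Cantelli.

This estimate does not depend on the loss, so it also applies to smooth losses $\ell_d\to\ell$. Pointwise convergent convex functions have locally uniformly bounded slopes, their derivatives converge away from the kinks of the limit, and their functions $\mathsf u$ converge locally uniformly~\cite{RW}. Choosing $b_\pm$ and the dense set of points $x$ away from the kinks, Appendix~\ref{app:limit} thus applies unchanged and produces solutions of the limit system for $\ell$. Hence $\delta q$ has the same limit as before. This completes the proof of Analytical result~\ref{res:main}.\done

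\subsection{Test accuracy}

Condition on the training set. For a new input from group $c$, the teacher and student pre-activations are jointly Gaussian. Their means and covariances converge to those of
\[
\Big(cm_T^c+b_T^c+\sigma S,\quad cm+b+\sigma R_cS+\sigma\sqrt{Q-R_c^2}\,S'\Big).
\]
This pair is non-degenerate, so the probabilities of the four quadrants converge. Integrating over $S'$ gives Analytical result~\ref{res:conf}.\done

\section{A degenerate example}\label{app:kink}

Take $\ell(y,t)=\max(0,1-yt)$, $\rho=1/2$, $\Delta_\pm=1$, $q_T=-1$, $m_T^\pm=0$ and $b_T^+=b_T^->0$. Then $\mathbb P(y=-1)<\mathbb P(y=1)$, so there is $h_0$ for which
\[
u=\mathbf 1\{y=-1\}-\mathbf 1\{y=1,\ h<h_0\}
\]
has mean zero. We have $u\in\partial\ell(y,1)$ and $\E[uh]>0$. The symmetry $(c,\xi)\mapsto(-c,-\xi)$ preserves $y$ and reverses $a$, so $\E[ua]=0$. Put $\theta=0$, $r=0$, $b=1$, $\tau=\alpha\E[uh]$ and $\zeta=u/\tau$. Then $\|\zeta\|^2=\E[u^2]/(\alpha\,\E[uh]^2)$, which is at most $1$ for large $\alpha$. For such $\alpha$ this solves the limit system with $r=0$, and case (ii) holds.

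\end{document}
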